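# Diagonal Linear Networks at the Interpolation Threshold: An Exact Reduction to Spectral Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on a diagonal linear network (DLN) favors sparse predictors, and more strongly so for small initialization. Its high-dimensional long-time theory covers more samples than features, or fewer, and degenerates when the two numbers agree. We determine what the network computes in this critical window. With noisy labels, its weight vector is asymptotically a *linear spectral filter* of the labels, for every depth and initialization scale. The same holds for every mirror flow whose convex potential has controlled growth: the potential affects the trajectory only through its averages over spheres. We characterize the filter by a deterministic effective equation and solve it in closed form in the lazy and rich regimes. The solution reverses the usual benefit of small initialization. At equal training error, the rich regime has 8.0% larger test error than the lazy regime, however sparse the target.

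## 1 INTRODUCTION

DLNs are linear predictors with a nonlinear parameterization. They are among the few models in which the effect of initialization on learning can be computed. Large initialization gives the dynamics of linear regression, and small initialization gives a bias toward small $\ell_1$ norm (Woodworth et al., 2020).

Nishiyama and Imaizumi (2025) studied these dynamics with $n$ samples and $d$ features as $n/d\to\delta$, using dynamical mean-field theory (DMFT). Without weight decay, they derived the fixed point and an exponential convergence rate for $\delta>1$ and for $\delta<1$. In the latter case they found that small initialization improves generalization at the cost of speed.

At $\delta=1$, their rate vanishes and the test error of their fixed point diverges under label noise. The late-time dynamics therefore cannot be found by linearizing around a fixed point. This leads to two questions.

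1. What does a DLN compute near $\delta=1$, and how much of its implicit bias survives?
2. Does small initialization still improve generalization there?

**Contributions.** We answer both questions, with proofs that do not rely on DMFT.

- We prove a *spherical reduction* for mirror flows near $\delta=1$. The whole weight vector is asymptotically a linear filter of the labels, determined by the spherical averages of the potential (Theorem 2). The potential need not be separable.
- We solve the effective equation for homogeneous profiles (Theorem 3). This gives the filter and the errors of DLNs with exact constants (Corollary 4).
- We show that the product of training and test error converges to a constant, which is *larger in the rich regime than in the lazy regime* (Corollary 5).

### 1.1 Related Work

**Diagonal Linear Networks.** The mirror-flow description of DLNs appears in Woodworth et al. (2020). For fixed data, Wind et al. (2023) prove exponential convergence with data-dependent constants, and Matt and Stöger (2025) give sharp bounds on the distance from the limit to the minimum $\ell_1$ interpolator. Pesme and Flammarion (2023) and Berthier and Pillaud-Vivien (2026) identify the vanishing-initialization limit in fixed dimension. The latter treat the dual variable as a subgradient flow, a viewpoint we also use. In our limit the dimension diverges, and the coordinate structure that drives those results disappears.

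**The Interpolation Threshold.** For linear regression, gradient flow is exactly a spectral filter, and its slow overfitting at $\delta=1$ is classical (Krogh and Hertz, 1992; Advani et al., 2020). Li and Goldenfeld (2026) and arXiv:2612.38108 treat double descent as a dynamical critical phenomenon and obtain scaling forms by methods of statistical physics. The divergence of the risk of interpolators is analyzed by Hastie et al. (2022) for the $\ell_2$ norm and by Li and Wei (2021) for the $\ell_1$ norm. Ghosh and Belkin (2023) bound the test error of any linear predictor from below in terms of its training error. To our knowledge, the trajectory of a nonlinear mirror flow at the threshold has not been identified before.

## 2 PRELIMINARIES

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $X^+$ for the pseudoinverse, and $\kappa_+=\max\{\kappa,0\}$. Powers of vectors are entry-wise, and $Z$ is a standard normal variable. The relations $a\sim b$ and $a\ll b$ mean $a/b\to1$ and $a/b\to0$. Limits of random quantities are in probability as $d\to\infty$.

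### 2.2 Setup

**Data Model.** The matrix $X\in\mathbb R^{n\times d}$ has independent $\mathcal N(0,1/d)$ entries, and $\delta=n/d$. The labels are $y=Xw^*+\xi$, with independent noise $\xi\sim\mathcal N(0,\sigma^2I_n)$ and fixed $\sigma>0$. The target is deterministic, with $\|w^*\|^2/d$ bounded. The errors are
$$E_{\rm train}=\|y-Xw\|^2/n,\qquad E_{\rm test}=\sigma^2+\|w-w^*\|^2/d .$$

**Diagonal Linear Network.** Fix a depth $L\ge2$ and let $w=(u^L-v^L)/L$. We use the time normalization of Nishiyama and Imaizumi (2025):
$$(\dot u,\dot v)=-\frac d2\,\nabla_{u,v}\frac{\|y-Xw\|^2}{2n},\qquad u(0)=v(0)=\alpha\mathbf 1 .$$
The scale $\alpha>0$ may depend on $d$.

**Mirror Flow.** Let $Q\ge0$ be a deterministic, differentiable, convex function with $Q(0)=0$. A *mirror flow* is a continuous curve satisfying
$$\nabla Q(w(t))=\frac1\delta\int_0^tX^\top(y-Xw(t'))\,dt'. \tag{1}$$
The DLN is a mirror flow with $\partial_iQ(w)=\alpha^{2-L}\varphi(w_i/\alpha^L)$. Here $\varphi=\sinh^{-1}$ for $L=2$. For $L\ge3$, $\varphi$ is the inverse of
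$$q\mapsto \tfrac1L\Big[\big(1-\tfrac{L-2}2q\big)^{-L/(L-2)}-\big(1+\tfrac{L-2}2q\big)^{-L/(L-2)}\Big],\qquad |q|<\tfrac2{L-2}.$$
In both cases $\varphi$ is odd, increasing, and concave on $[0,\infty)$, with $\varphi'(0)=1$.

**Critical Asymptotics.** Let $\eta=\eta_d$ be the size of the singular values of $X$ that are currently being fitted. We assume
$$\eta\to0,\qquad d\eta\to\infty,\qquad (\delta-1)/\eta\to\kappa\in\mathbb R. \tag{2}$$
Given a normalization $\ell=\ell_d>0$, define a weight scale, a timescale, and a rescaled potential by
$$\tau=\frac\sigma{\sqrt\eta},\qquad T=\frac{\delta\,\ell}{\sigma\eta^{3/2}},\qquad \Phi(z)=\frac{Q(\tau\sqrt d\,z)}{\ell\,\tau d}. \tag{3}$$

**Assumption A.** On every ball of fixed radius, $\Phi$ is bounded uniformly in $d$. For $U$ uniform on the unit sphere and every $a>0$, we have $\mathbb E\,\Phi(aU)\to\psi(a)>0$.

The *profile* $\psi$ is convex and increasing, with $\psi(0)=0$. For a DLN, put $\omega=\tau/\alpha^L$ and choose $\ell\sim\alpha^{2-L}\varphi(\omega)$. Appendix D.2 verifies Assumption A with
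$$\psi(a)=\begin{cases}a^2/2 & \text{if }\omega\to0\quad\text{(lazy)},\\[2pt] \mathbb E\int_0^{a|Z|}\dfrac{\varphi(\omega_0x)}{\varphi(\omega_0)}\,dx & \text{if }\omega\to\omega_0\in(0,\infty)\quad\text{(crossover)},\\[2pt] \sqrt{2/\pi}\,a & \text{if }\omega\to\infty\quad\text{(rich)}.\end{cases} \tag{4}$$
Every sequence of initializations falls into one of these cases along a subsequence.

### 2.3 Overview of Main Findings

**The Sparsity Bias Disappears.** The network fits the noise along singular directions with singular value of order $\eta$. This makes its entries large, of order $\tau$. Every vector that $X$ nearly annihilates looks like a uniformly random vector to the potential. The only remaining effect of the parameterization is a scalar that depends on time.

**What Remains Is Harmful.** In the rich regime this scalar increases during training and inflates components that have already been fitted. Table 1 shows the cost.

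| Method | Range | Filter, up to dilation | $\lim E_{\rm train}E_{\rm test}/\sigma^4$ |
|---|---|---|---|
| Ridge (optimal) | | $x/(1+x)$ | $1/4$ |
| DLN, lazy | $t\ll\alpha^{2L+2}$ | $1-e^{-x}$ | $0.2637$ |
| DLN, rich | $t\gg\alpha^{2L+2}$ | $x\int_0^1e^{-x(1-u)}u^{-1/4}du$ | $0.2848$ |

*Table 1: Late-time behavior at the threshold ($\kappa=0$).*

## 3 SPHERICAL REDUCTION

### 3.1 The Effective Equation

The small nonzero eigenvalues of $X^\top X/\eta^2$ are described by the infinite measure
$$\mu(dx)=\frac{\sqrt{(x-\kappa^2/4)_+}}{\pi x}\,dx\qquad(x>0).$$
Write $\|h\|_\mu^2=\int h^2d\mu$ and $\|h\|_x^2=\int xh^2d\mu$, and let $\psi^*(N)=\sup_{a\ge0}(Na-\psi(a))$. On $L^2(\mu)$ define
$$\mathcal F(h)=\psi^*(\|h\|_x)-\int h\,d\mu ,$$
with $\mathcal F(h)=+\infty$ when $\|h\|_x=\infty$.

**Proposition 1 (Effective equation).** *The functional $\mathcal F$ is convex and lower semicontinuous, and has a unique gradient flow $h(\theta,\cdot)$ starting from $0$. There is a continuous function $m:(0,\infty)\to(0,\infty)$ such that*
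$$h(\theta,x)=\int_0^\theta e^{-x\int_{\theta'}^\theta m}\,d\theta',\qquad N(\theta):=\|h(\theta)\|_x\in\partial\psi\big(m(\theta)N(\theta)\big), \tag{5}$$
*and $N(\theta)>0$.*

Thus each mode obeys $\partial_\theta h=1-mxh$, and the modes interact only through $m$. Define the filter and two norms by
$$F_\theta(x)=m(\theta)\,x\,h(\theta,x),\qquad W(\theta)=m(\theta)N(\theta),\qquad R(\theta)=\|1-F_\theta\|_\mu .$$
The function $R$ is the speed of the gradient flow. It is finite and nonincreasing, so it has at most countably many discontinuities.

### 3.2 The Reduction Theorem

**Theorem 2 (Spherical reduction).** *Assume (2) and Assumption A, and let $w$ be a mirror flow. For every $\theta>0$,*
$$\frac{\big\|w(\theta T)-F_\theta(X^\top X/\eta^2)\,X^+y\big\|}{\|w(\theta T)\|}\to0,\qquad \frac{\eta}{\sigma^2}E_{\rm test}(\theta T)\to W(\theta)^2 .$$
*If $R$ is continuous at $\theta$, then also*
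$$\frac{E_{\rm train}(\theta T)}{\sigma^2\eta}\to R(\theta)^2+\kappa_+ .$$
*Suppose instead that $\sqrt dX$ has i.i.d. entries from a fixed symmetric law with variance one and finite fifth moment. Then the same conclusions hold for $\kappa=0$, provided $\eta\ge\eta_d^0$ for a suitable sequence $\eta_d^0\to0$.*

The filter is deterministic and does not depend on $w^*$. Two potentials with the same profile produce asymptotically the same weight vector on the same data. For example, after rescaling time, the rich regimes of all depths coincide.

The theorem holds along all admissible sequences. By a diagonal argument, it therefore also covers the usual order of limits, in which $d\to\infty$ first.

**Sketch of Proof.** Details are in Appendices B and C.

1. A Dvoretzky-type estimate shows that $\Phi(z)\approx\psi(\|z\|)$ uniformly over bounded vectors with small $\|Xz\|$. Both the flow and the proposed filter stay in this set.
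2. Convexity then keeps the dual variables of the two trajectories close.
3. In the rich regime $\psi$ is linear, so the dual variable determines only the direction of $w$. We recover the length from the modes that have already been fitted.

## 4 LEARNING TIMESCALES

### 4.1 Self-Similar Solutions

For $p\ge1$, define
$$f_p(x)=x\int_0^1e^{-x(1-u)}u^{(p-2)/4}\,du,$$
$$A_p=\frac{2^{(p-1)/2}\,\Gamma(\frac{p+2}4)^2}{\pi\,\Gamma(\frac{p+1}2)}\int_0^{\pi/2}\frac{(\cos\phi)^{(p-1)/2}}{\cos(\phi/2)}\,d\phi,\qquad B_p=\frac{\Gamma(\frac{p+2}4)}{\Gamma(\frac p4)}-\frac{p-1}4A_p .$$

**Theorem 3 (Closed form).** *Let $\kappa=0$ and $\psi(a)=ca^p/p$, with $c>0$ and $p\ge1$. Then*
$$F_\theta(x)=f_p(sx),\qquad W^2=A_p\sqrt s,\qquad R^2=B_p/\sqrt s,\qquad\text{where }\ s^{(p+2)/4}=\frac{p+2}{4c}A_p^{1-p/2}\,\theta .$$

The constants needed for DLNs are
$$A_1=\frac2\pi\,\Gamma(\tfrac34)^2\log(1+\sqrt2),\quad B_1=\frac{\Gamma(\frac34)}{\Gamma(\frac14)},\qquad A_2=\frac{2(2-\sqrt2)}{\sqrt\pi},\quad B_2=\frac1{\sqrt{2\pi}} .$$
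For $p=2$ we recover the filter $1-e^{-x}$ of linear regression. The values $1<p<2$ describe the potentials $\sum_i|w_i|^p/p$, for which $\ell=\tau^{p-1}$ and $c=\mathbb E|Z|^p$.

### 4.2 Lazy and Rich Phases

**Corollary 4 (DLNs at the threshold).** *Let $t=t_d$ and $\alpha=\alpha_d$ be in one of the following regimes.*

- ***Lazy phase:*** *$t\ll\alpha^{2L+2}$. Set $p=2$, $s=1$, and $\eta=(\alpha^{2L-2}t)^{-1/2}$.*
- ***Rich phase:*** *$t\gg\alpha^{2L+2}$. Set $p=1$, $s=(9\pi A_1/32)^{2/3}\approx0.8214$, and $\eta=(\ell/(\sigma t))^{2/3}$. Here $\ell=\log(t^{1/3}/\alpha^2)$ for $L=2$, and $\ell=2\alpha^{2-L}/(L-2)$ for $L\ge3$.*

*If $\max\{1/d,|\delta-1|\}\ll\eta\ll1$, then*
$$\frac{\|w(t)-f_p(sX^\top X/\eta^2)X^+y\|}{\|w(t)\|}\to0,\qquad E_{\rm test}\sim A_p\sqrt s\,\frac{\sigma^2}\eta,\qquad E_{\rm train}\sim\frac{B_p}{\sqrt s}\,\sigma^2\eta .$$

For example, take $L=2$, $n=d$, and any fixed $\alpha$. Throughout $1\ll t\ll d^{3/2}\log d$,
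$$E_{\rm test}\sim0.7636\ldots\,\sigma^2\Big(\frac{3\sigma t}{\log t}\Big)^{2/3},\qquad E_{\rm train}\sim0.3729\ldots\,\sigma^2\Big(\frac{\log t}{3\sigma t}\Big)^{2/3}.$$
The exponent alone can be guessed from the scaling in (3). The trajectory and the constants require the reduction theorem.

In Nishiyama and Imaizumi (2025), a network with large initialization leaves the lazy phase because of weight decay. At the threshold, fitting the noise is enough to cause the transition. It occurs at times of order $\alpha^{2L+2}$, and Theorem 2 describes it through the crossover profile in (4).

## 5 LONG-TIME BEHAVIOR

### 5.1 The Cost of Small Initialization

Multiplying the two errors in Corollary 4 removes $t$, $\alpha$, and $L$.

**Corollary 5 (Reversal of the benefit).** *In the setting of Corollary 4,*
$$\frac{E_{\rm train}E_{\rm test}}{\sigma^4}\to\begin{cases}2(\sqrt2-1)/\pi\approx0.2637&\text{in the lazy phase},\\[3pt] \sqrt2\,\Gamma(\tfrac34)^4\log(1+\sqrt2)/\pi^2\approx0.2848&\text{in the rich phase}.\end{cases}$$

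If two networks are stopped at the same training error, the rich one thus has about $1.080$ times the test error of the lazy one. This holds for every target, including very sparse ones.

The filter explains the difference. As $x\to\infty$, $f_1(x)=1+1/(4x)+O(x^{-2})$, so the rich network overshoots the least-squares solution on fitted modes. The lazy filter never exceeds one.

For comparison, the smallest possible limit on these scales is $1/4$, and ridge regression attains it. This is the threshold case of the trade-off studied by Ghosh and Belkin (2023). Appendix D.3 gives the short derivation.

### 5.2 Saturation Near the Threshold

**Proposition 6 (Saturation).** *For $\kappa\ne0$, the effective equation depends on $\kappa$ only through $|\kappa|$, and*
$$R(\theta)^2\le\frac{\psi(|\kappa|^{-1/2})}{\theta},\qquad \big|W(\theta)-|\kappa|^{-1/2}\big|\le\frac{2R(\theta)}{|\kappa|}.$$

Take $\eta=|\delta-1|$ in Theorem 2. The learning curves on the two sides of the threshold then coincide, apart from the training-error floor $\sigma^2(\delta-1)_+$. As $\theta\to\infty$, the test error levels off at $\sigma^2/|\delta-1|$ for *every* profile. The timescale $T$ of this saturation is of order $\ell\,|\delta-1|^{-3/2}$ in the rich phase and $\alpha^{2-2L}|\delta-1|^{-2}$ in the lazy phase.

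## 6 DISCUSSION

Near the interpolation threshold, an implicit bias is reduced to a single function of the norm. That function sets the speed of training and the shape of the filter, but it cannot exploit structure in the target.

Our results concern late times and positive noise, where the test error diverges. They do not contradict the benefit of small initialization under early stopping or away from the threshold. We prove no rates for the limits, and for $L=2$ we expect logarithmically slow corrections. For general profiles, the training-error limit is proved only at continuity points of $R$. The noiseless case, the final stage $\eta\asymp1/d$, and potentials with superquadratic coordinate-wise growth are not covered.

## A ANALYSIS OF THE EFFECTIVE EQUATION

### A.1 Preliminaries

**Convex gradient flows** (Brézis, 1973, Theorems 3.1, 3.2, and 3.6). Let $\mathcal F$ be proper, convex, and lower semicontinuous on a Hilbert space, with $\mathcal F(0)=0$. There is a unique continuous curve $h$, locally absolutely continuous on $(0,\infty)$, such that $h(0)=0$ and $-\dot h\in\partial\mathcal F(h)$ almost everywhere. At every $\theta>0$ its right derivative exists and satisfies the inclusion. The norm of this derivative is nonincreasing, and
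$$\mathcal F(h(\theta))=-\int_0^\theta\|\dot h\|^2 . \tag{A.1}$$

We also use the elementary integral
$$\int_0^\infty\frac{\sqrt u\,du}{(u+a)(u+a')}=\frac\pi{\sqrt a+\sqrt{a'}}\qquad(\operatorname{Re}a,\operatorname{Re}a'>0). \tag{A.2}$$
Together with its limit $a\to0$, it gives
$$\int\frac{d\mu}{x+\zeta}=\frac1{\sqrt{\zeta+\kappa^2/4}+|\kappa|/2}\qquad(\zeta>0). \tag{A.3}$$

### A.2 Proof of Proposition 1

Let $\mathcal H=L^2(\mu)$ and $\mathcal V=L^2((1+x)\mu)$. Since $\mu$ is infinite, $1\notin\mathcal H$.

**Existence.** By (A.3) and Cauchy–Schwarz, $h\mapsto\int h\,d\mu$ is continuous on $\mathcal V$. The function $\psi^*$ is convex, nondecreasing, and lower semicontinuous. It is superlinear because $\psi$ is finite, and finite near zero because $\psi(1)>0$.

Hence $\mathcal F$ is convex and $\mathcal F(0)=0$. A sequence that converges in $\mathcal H$ with $\mathcal F$ bounded above is bounded in $\mathcal V$, so it converges weakly in $\mathcal V$. This proves lower semicontinuity, and Appendix A.1 applies.

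**The subdifferential.** We claim that, for $\rho\in\mathcal H$ and $N=\|h\|_x$,
$$-\rho\in\partial\mathcal F(h)\iff N>0\ \text{ and }\ \rho=1-mxh\ \text{ for some }m>0\text{ with }N\in\partial\psi(mN). \tag{A.4}$$
The left side says that $h$ maximizes $\int(1-\rho)v\,d\mu-\psi^*(\|v\|_x)$ over $v\in\mathcal V$. If so, the linear term is bounded on a $\|\cdot\|_x$-ball. Since $\mathcal V$ is dense in $L^2(x\mu)$, we have $1-\rho=xg$ for some $g\in L^2(x\mu)$, and the maximum equals $\psi(\|g\|_x)$. Therefore
$$\psi(\|g\|_x)+\psi^*(N)=\int xgh\,d\mu\le\|g\|_xN\le\psi(\|g\|_x)+\psi^*(N).$$
Equality holds throughout, so $N\in\partial\psi(\|g\|_x)$. As $1\notin\mathcal H$, we have $g\neq0$, and hence $N>0$. Equality in Cauchy–Schwarz gives $g=mh$ with $m>0$. The converse follows from the same two inequalities.

For a given $h$, at most one $m$ satisfies $1-mxh\in\mathcal H$. Two different values would give $xh\in\mathcal H$, and then $1\in\mathcal H$.

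**Continuity of $m$.** Let $\theta_k\to\theta>0$. The functions $1-m(\theta_k)xh(\theta_k)$ are bounded in $\mathcal H$, and $h(\theta_k)\to h(\theta)\ne0$ in $\mathcal H$. Restricting to a bounded interval on which $h(\theta)$ is not zero shows that $m(\theta_k)$ is bounded. By Fatou's lemma, every limit point $m'$ satisfies $1-m'xh(\theta)\in\mathcal H$. Thus $m'=m(\theta)$.

**The formula.** On each interval $x\le M$, the equation $\partial_\theta h=1-mxh$ is a linear ODE with locally bounded coefficients. Solve it from time $\theta_0$ and let $\theta_0\to0$ to obtain (5). ∎

We use (5) to define $h(\theta,x)$ for all $x\ge0$. Since $m$ is locally bounded below,
$$0\le h(\theta,x)\le C/(1+x) \tag{A.5}$$
uniformly for $\theta$ in compact subsets of $(0,\infty)$.

### A.3 Proof of Proposition 6

The measure $\mu$ depends only on $|\kappa|$. By (A.3), $\int x^{-1}d\mu=1/|\kappa|$. Hence
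$$\int h\,d\mu\le|\kappa|^{-1/2}\|h\|_x\le\psi(|\kappa|^{-1/2})+\psi^*(\|h\|_x).$$
By (A.1) and monotonicity, $\theta R(\theta)^2\le-\mathcal F(h(\theta))\le\psi(|\kappa|^{-1/2})$.

For the second bound, note that $W=\|x^{-1/2}F_\theta\|_\mu$. Apply the triangle inequality, using $x\ge\kappa^2/4$ on the support of $\mu$. ∎

## B TWO PROPERTIES OF THE DESIGN

Put $S=X/\eta$, $K=SS^\top$, and $\bar y=y/(\sigma\sqrt{d\eta})$. Let
$$\mathcal N=\{z:\|Sz\|\le\eta^{-3/4}\}=\{z:\|Xz\|\le\eta^{1/4}\}.$$
Since $\mathbb E\|y\|^2=O(d)$, we have $\eta^{3/4}\|\bar y\|\to0$.

**Lemma B.1 (Spectrum).** *For every $\zeta>0$,*
$$\bar y^\top(K+\zeta)^{-1}\bar y\to\frac{\kappa+\sqrt{\kappa^2+4\zeta}}{2\zeta}=\int\frac{d\mu}{x+\zeta}+\frac{\kappa_+}\zeta .$$

*Proof.* Let $H=(XX^\top+\zeta\eta^2)^{-1}$ and $g=(\eta/d)\operatorname{tr}H$. We first show that $g$ has the stated limit.

In the Gaussian case we use the standard integration-by-parts argument. Direct differentiation gives
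$$\sum_{j,i}\partial_{X_{ji}}(HX)_{ji}=\big(d-\operatorname{tr}HXX^\top\big)\operatorname{tr}H-\operatorname{tr}H^2XX^\top,\qquad \operatorname{tr}HXX^\top=d(\delta-\zeta\eta g).$$
Define
$$P(g)=\zeta g^2-\Big(\frac{\delta-1}\eta-\zeta\eta\Big)g-\delta .$$
Gaussian integration by parts in $\mathbb E[P(g)\langle X,HX\rangle]$ yields
$$\mathbb E\,P(g)^2=d^{-2}\,\mathbb E\big[P(g)\operatorname{tr}H^2XX^\top-P'(g)\langle HX,\nabla g\rangle\big].$$
Using $\nabla g=-(2\eta/d)H^2X$, we have
$$d^{-2}\operatorname{tr}H^2XX^\top\le\frac g{d\eta},\qquad d^{-2}|\langle HX,\nabla g\rangle|\le\frac{2g}{\zeta(d\eta)^2}.$$
Also $g(|P(g)|+|P'(g)|)\le C(1+P(g)^2)$ for $g\ge0$. Since $d\eta\to\infty$, it follows that $\mathbb EP(g)^2\to0$. Thus $g$ converges to the positive root of $\zeta g^2-\kappa g-1$.

In the non-Gaussian case, the Marchenko–Pastur theorem gives
$$d^{-1}\operatorname{tr}(XX^\top+a)^{-1}\to\frac{\sqrt{a^2+4a}-a}{2a}$$
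for each $a>0$. By monotonicity in $a$ and a diagonal argument, the convergence is uniform on $[a_d,\infty)$ for some $a_d\to0$. With $\eta\ge\eta_d^0:=a_d^{1/4}$, this gives $g\to\zeta^{-1/2}$.

It remains to insert the labels. Write $\bar y=S\bar w^*+\bar\xi$, where $\bar w^*=w^*/(\tau\sqrt d)$ and $\bar\xi\sim\mathcal N(0,I/(d\eta))$. The signal is negligible, since
$$\|(K+\zeta)^{-1/2}S\bar w^*\|\le\|\bar w^*\|\to0 .$$
Given $X$, the form $\bar\xi^\top(K+\zeta)^{-1}\bar\xi$ has mean $g$ and variance at most $2g/(\zeta d\eta)$. The second expression for the limit follows from (A.3). ∎

The next lemma adapts Gordon's approach to Dvoretzky's theorem. For a closed subset $\Omega$ of the unit sphere and $\mathbf Z\sim\mathcal N(0,I_d)$, let $\mathrm{gw}(\Omega)=\mathbb E\max_{u\in\Omega}\langle\mathbf Z,u\rangle$. We use the following fact.

**Restricted singular values.** Suppose that $n/d\to1$ and that deterministic sets $\Omega$ satisfy $\sqrt n-\mathrm{gw}(\Omega)\ge\varrho\sqrt n$ for a fixed $\varrho>0$. Then, with probability tending to one,
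$$\min_{u\in\Omega}\|\sqrt dXu\|\ge\tfrac12\big(\sqrt n-\mathrm{gw}(\Omega)\big). \tag{B.1}$$
For Gaussian entries this follows from Gordon (1988) and Gaussian concentration. For the other designs in Theorem 2, it is the lower bound in Oymak and Tropp (2018, Theorem II), which does not require convexity.

**Lemma B.2 (Near-null vectors).** *For every $M>0$,*
$$\sup\{|\Phi(z)-\psi(\|z\|)|:\ z\in\mathcal N,\ \|z\|\le M\}\to0 .$$

*Proof.* By convexity and Assumption A, $\Phi$ is $\Lambda$-Lipschitz on the ball of radius $M$, with $\Lambda$ independent of $d$. The profile $\psi$ is then $\Lambda$-Lipschitz on $[0,M]$. Fix $\epsilon\in(0,1)$ and $a\in(0,M]$, and let
$$\Omega_a=\{u:\ \|u\|=1,\ |\Phi(au)-\psi(a)|\ge2\Lambda M\epsilon\}.$$
Concentration on the sphere gives $\Phi(aU)\to\psi(a)$ for $U=\mathbf Z/\|\mathbf Z\|$. So, with probability tending to one, $U$ is at distance at least $\epsilon$ from $\Omega_a$. On this event $\langle U,u\rangle\le1-\epsilon^2/2$ for all $u\in\Omega_a$. As $U$ is independent of $\|\mathbf Z\|$,
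$$\mathrm{gw}(\Omega_a)\le\sqrt d\,\big(1-\epsilon^2/2+o(1)\big).$$
By (B.1), $\|Xu\|\ge\epsilon^2/8$ on $\Omega_a$ with probability tending to one. This holds simultaneously for all $a$ in a finite $\epsilon$-net of $(0,M]$.

If $z\in\mathcal N$ and $\epsilon\le\|z\|\le M$, then $u=z/\|z\|$ satisfies $\|Xu\|\le\eta^{1/4}/\epsilon\to0$. So $u$ lies in none of these sets, and
$$|\Phi(z)-\psi(\|z\|)|\le2\Lambda(M+1)\epsilon .$$
For $\|z\|<\epsilon$, the same bound follows from Lipschitz continuity. ∎

## C PROOF OF THEOREM 2

**Rescaling.** Define
$$\bar w(\theta)=\frac{w(\theta T)}{\tau\sqrt d},\qquad r=\bar y-S\bar w,\qquad \nu(\theta)=\int_0^\theta r,\qquad q=S^\top\nu .$$
Equation (1) becomes $\nabla\Phi(\bar w)=q$. We drop the bars on $w$ and $y$ from now on.

By the subsequence criterion for convergence in probability, we may assume that the limits in Appendix B hold almost surely, for all rational $\zeta$ and integer $M$. We fix such a realization.

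The functions $(1+x)/(x+\zeta)$ span a dense subspace of $C([0,\infty])$. Apply this to the spectral measures of $K$ at $y$, weighted by $1/(1+x)$. Lemma B.1 then gives
$$y^\top f(K)y\to\int f\,d\mu+\kappa_+f(0) \tag{C.1}$$
whenever $|f|\le C/(1+x)$ and $f$ is continuous outside finitely many points of $(0,\infty)$.

Define the comparison trajectory
$$\nu^\circ=h(\theta,K)y,\qquad q^\circ=S^\top\nu^\circ,\qquad w^\circ=m(\theta)q^\circ .$$
Then $\dot\nu^\circ=y-Sw^\circ$ and $w^\circ=F_\theta(S^\top S)S^+y$. By (A.5) and (C.1),
$$\|q^\circ\|\to N,\qquad\|w^\circ\|\to W .$$
On compact subsets of $(0,\infty)$, these norms are uniformly bounded and $\|Sw^\circ\|\le C\|y\|$. In particular, $w^\circ\in\mathcal N$ for large $d$.

**I. A priori bounds.** Let $\mathcal G(\nu)=\Phi^*(S^\top\nu)-\langle y,\nu\rangle$. Since $w\in\partial\Phi^*(q)$, we have $-r\in\partial\mathcal G(\nu)$. So $\nu$ is the gradient flow of $\mathcal G$, and $\|r\|$ is nonincreasing.

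Set $z_0=S^\top(K+1)^{-1}y$ and $r_0=y-Sz_0$. Then
$$\|z_0\|^2+\|r_0\|^2=y^\top(K+1)^{-1}y\le C,$$
and so $\Phi(z_0)\le C$. By (A.1) and Fenchel's inequality,
$$\int_0^\theta\|r\|^2=-\mathcal G(\nu)\le\Phi(z_0)+\langle\nu,r_0\rangle\le C(1+\|\nu\|).$$
Also $\|\nu\|^2\le\theta\int_0^\theta\|r\|^2$. On any fixed interval $(0,\theta_1]$, therefore,
$$\|\nu(\theta)\|^2\le C\theta,\qquad\|r(\theta)\|^2\le C/\theta. \tag{C.2}$$
Convexity now gives
$$\Phi(w)\le\Phi(z_0)+\langle q,w-z_0\rangle=\Phi(z_0)+\langle\nu,r_0-r\rangle\le C .$$

On $[\theta_0,\theta_1]$ with $\theta_0>0$, we have $\|Sw\|\le\|y\|+C$. Hence $w\in\mathcal N$ for large $d$. If $\|w\|\ge1$, then $w/\|w\|\in\mathcal N$ too, and Lemma B.2 gives
$$\Phi(w)\ge\|w\|\,\Phi(w/\|w\|)\ge\|w\|\,\psi(1)/2 .$$
Thus $\|w\|\le C$ on this interval.

**II. The dual variables agree.** By convexity of $\Phi$, and because $q^\circ$ is a positive multiple of $w^\circ$,
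$$\begin{aligned}\tfrac12\tfrac d{d\theta}\|\nu-\nu^\circ\|^2&=\langle q,w^\circ-w\rangle+\langle q^\circ,w-w^\circ\rangle\\&\le\Phi(w^\circ)-\Phi(w)+\|q^\circ\|\big(\|w\|-\|w^\circ\|\big).\end{aligned}$$
The last expression is uniformly bounded on $[\theta_0,\theta_1]$. At each time, Lemma B.2 shows that it equals
$$\psi(W)-\psi(\|w\|)+N(\|w\|-W)+o(1).$$
This is at most $o(1)$, since $N\in\partial\psi(W)$.

Integrate from $\theta_0$ to $\theta$, and apply the reverse Fatou lemma, (C.1), and (C.2):
$$\limsup_d\|\nu(\theta)-\nu^\circ(\theta)\|\le C\sqrt{\theta_0}+\big(\|h(\theta_0)\|_\mu^2+\kappa_+\theta_0^2\big)^{1/2}.$$
The constant is that of (C.2) and does not depend on $\theta_0$. Letting $\theta_0\to0$ gives
$$\|\nu(\theta)-\nu^\circ(\theta)\|\to0\qquad\text{for every }\theta>0. \tag{C.3}$$

**III. The weights agree.** Fix $\theta$ and a large $M$. Let $P$ be the spectral projector of $S^\top S$ onto $[0,M]$, and let $P^\perp=I-P$. Constants in this step do not depend on $M$.

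We have $S(w-w^\circ)=(I-F_\theta(K))y-r$. Hence (C.1) and (C.2) give
$$\limsup_d\|P^\perp(w-w^\circ)\|\le\frac C{\sqrt M}+\Big(\int_{x>M}\frac{(1-F_\theta)^2}x\,d\mu\Big)^{1/2}\le\frac{C'}{\sqrt M}. \tag{C.4}$$
On the other hand, $\int_{x>M}x^{-1}d\mu\sim(2/\pi)M^{-1/2}$. So for large $M$,
$$\lim_d\|P^\perp w^\circ\|\ge\Big(\int_{x>M}\frac{d\mu}x\Big)^{1/2}-\frac{R}{\sqrt M}\ge\tfrac12M^{-1/4}. \tag{C.5}$$

We first determine the direction of $w$. The vector $z=Pw^\circ+P^\perp w$ is bounded and lies in $\mathcal N$ for large $d$. By (C.3),
$$|\langle q-q^\circ,w-z\rangle|\le\sqrt M\,\|\nu-\nu^\circ\|\,\|w-w^\circ\|\to0 .$$
Insert this into $\Phi(w)\le\Phi(z)+\langle q,w-z\rangle$. Apply Lemma B.2, and replace $z$ by $w^\circ$ using (C.4). We obtain
$$\psi(\|w\|)\le\psi(W)+\langle q^\circ,w\rangle-NW+C/\sqrt M+o(1).$$
Also $\psi(\|w\|)\ge\psi(W)+N(\|w\|-W)$. Since $M$ is arbitrary,
$$N\|w\|-\langle q^\circ,w\rangle\le o(1).$$
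As $\|q^\circ\|\to N>0$ and $w$ is bounded, this implies $\|w-\beta w^\circ\|\to0$, where $\beta=\|w\|/\|w^\circ\|$.

To determine the length, apply $P^\perp$ to this limit. Then (C.4) and (C.5) give
$$\limsup_d|\beta-1|\le CM^{-1/4}.$$
Thus $\beta\to1$, and $\|w-w^\circ\|\to0$. Since $W>0$, this is the first claim of the theorem. The second follows from
$$\eta E_{\rm test}/\sigma^2=\eta+\|w-\bar w^*\|^2\to W^2 .$$

**IV. The training error.** Let $\tilde R=(R^2+\kappa_+)^{1/2}$. For $\epsilon>0$, (C.1) and (C.3) give
$$\frac{\|\nu(\theta+\epsilon)-\nu(\theta)\|}\epsilon\to D_\epsilon:=\Big(\frac{\|h(\theta+\epsilon)-h(\theta)\|_\mu^2}{\epsilon^2}+\kappa_+\Big)^{1/2}.$$
We have $D_\epsilon\le\tilde R(\theta)$, and $D_\epsilon\to\tilde R(\theta)$ as $\epsilon\to0$. The difference quotient on the left is at most $\|r(\theta)\|$. Hence
$$\liminf_d\|r(\theta)\|\ge\tilde R(\theta).$$

For the upper bound, (A.1) and convexity of $\mathcal G$ give
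$$\epsilon\|r(\theta+\epsilon)\|^2\le\mathcal G(\nu(\theta))-\mathcal G(\nu(\theta+\epsilon))\le\|r(\theta)\|\,\|\nu(\theta+\epsilon)-\nu(\theta)\| .$$
The function $\bar R(\theta)=\limsup_d\|r(\theta)\|$ is finite and nonincreasing, and it satisfies
$$\bar R(\theta+\epsilon)^2\le\bar R(\theta)\,\tilde R(\theta).$$
So $\bar R\le\tilde R$ at the continuity points of $\bar R$. These points are dense, and monotonicity gives $\bar R(\theta)\le\tilde R(\theta-)$ for every $\theta>0$.

Therefore $\|r(\theta)\|\to\tilde R(\theta)$ wherever $R$ is continuous. Finally, $E_{\rm train}=\sigma^2\eta\|r\|^2/\delta$. ∎

## D CLOSED FORMS AND APPLICATION TO DLNS

### D.1 Proof of Theorem 3

Here $d\mu=dx/(\pi\sqrt x)$, and the constraint in (5) reads $N=cW^{p-1}$. Put $b=(p-2)/4$ and $\chi=1/(b+1)=4/(p+2)$.

**Self-similarity.** For $k>0$, let $\tilde h(\theta,x)=k^{-1}h(k\theta,k^{-\chi}x)$. It satisfies $\partial_\theta\tilde h=1-\tilde mx\tilde h$, with
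$$\tilde m=k^{1-\chi}m(k\theta),\qquad\tilde N=k^{3\chi/4-1}N(k\theta),\qquad\tilde W=k^{-\chi/4}W(k\theta).$$
The constraint is preserved because $\chi(p+2)=4$. By (A.4) and uniqueness, $\tilde h=h$ and $\tilde m=m$. Thus $m(\theta)=m(1)\theta^{\chi-1}$.

Let $s=\int_0^\theta m$. Then $m=\chi s/\theta$, and $m$ is proportional to $s^{-b}$. Changing variables in (5) gives
$$F_\theta(x)=x\int_0^se^{-x(s-s')}(s'/s)^b\,ds'=f_p(sx).$$
Consequently
$$W^2=A\sqrt s,\qquad A=\frac1\pi\int_0^\infty x^{-3/2}f_p(x)^2dx,$$
and $R^2$ is proportional to $s^{-1/2}$. The identity $\chi s/\theta=m=W^{2-p}/c$ gives the stated formula for $s$, once we show $A=A_p$.

**The constant $A_p$.** Let $k_x(s)=\int_0^se^{-x(s-s')}s'^{\,b}ds'$. Then
$$\int_0^\infty\sqrt x\,k_x(s)^2dx=\pi A\,s^{2b+1/2}.$$
The Laplace transform of $k_x$ at $\zeta=1+i\upsilon$ is $\Gamma(b+1)\zeta^{-b-1}/(x+\zeta)$. Multiply the last display by $e^{-2s}$ and integrate over $s$. Plancherel's theorem and (A.2) give
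$$\frac{\pi A\,\Gamma(2b+\frac32)}{2^{2b+3/2}}=\frac{\Gamma(b+1)^2}4\int_{\mathbb R}\frac{|\zeta|^{-2b-2}}{\operatorname{Re}\sqrt\zeta}\,d\upsilon=\frac{\Gamma(b+1)^2}2\int_0^{\pi/2}\frac{(\cos\phi)^{2b+1/2}}{\cos(\phi/2)}\,d\phi,$$
where $\upsilon=\tan\phi$. Hence $A=A_p$. The last integral equals $2\log(1+\sqrt2)$ for $p=1$, and $\pi(\sqrt2-1)$ for $p=2$.

**The constant $B_p$.** By (A.1),
$$R^2=\frac d{d\theta}\int h\,d\mu-\frac d{d\theta}\psi^*(N).$$
For the first term,
$$\int h\,d\mu=\int_0^\theta\frac{d\theta'}{\sqrt{\pi(s(\theta)-s(\theta'))}}=\frac{\sqrt s}m\,\frac{\Gamma(b+1)}{\Gamma(b+\frac32)} .$$
This is proportional to $s^{b+1/2}$, so its derivative is $\Gamma(b+1)/(\Gamma(b+\frac12)\sqrt s)$.

For the second term, $N$ is proportional to $s^{(p-1)/4}$. Therefore
$$\frac d{d\theta}\psi^*(N)=W\dot N=\frac{p-1}4\,\frac{A_p}{\sqrt s},$$
which also holds for $p=1$, where $N$ is constant. Subtracting gives $R^2=B_p/\sqrt s$. ∎

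### D.2 Proof of (4) and Corollaries 4 and 5

The gradient flow of the DLN exists for all time because its loss is smooth and nonnegative. Let $q(t)$ be the right side of (1). Entry-wise,
$$\dot u=\tfrac12u^{L-1}\dot q,\qquad \dot v=-\tfrac12v^{L-1}\dot q .$$
Integrating gives $q=\alpha^{2-L}\varphi(w/\alpha^L)$, which is (1).

With $\ell\sim\alpha^{2-L}\varphi(\omega)$, we have
$$\Phi(z)=\frac1d\sum_i\phi_d(\sqrt dz_i),\qquad\phi_d'(x)=(1+o(1))\frac{\varphi(\omega x)}{\varphi(\omega)},$$
where the $o(1)$ does not depend on $x$. Concavity gives $|\phi_d'(x)|\le C(1+|x|)$, and hence $\Phi(z)\le C(\|z\|+\|z\|^2)$.

In the three cases of (4), $\phi'_d(x)$ converges to $x$, to $\varphi(\omega_0x)/\varphi(\omega_0)$, and to $\operatorname{sign}x$, respectively. Moreover, $\sqrt dU_1$ converges in law to $Z$ with bounded fourth moment. This proves Assumption A and (4).

For Corollary 4, the hypothesis on $\eta$ is (2) with $\kappa=0$. We check the profile in each case.

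- In the lazy phase, $\omega=\sigma(t/\alpha^{2L+2})^{1/4}\to0$. Take $\ell=\alpha^{2-L}\omega$.
- In the rich phase with $L\ge3$, $\omega^3$ is a constant multiple of $t/\alpha^{2L+2}$. So $\omega\to\infty$ and $\varphi(\omega)\to2/(L-2)$.
- In the rich phase with $L=2$, $\ell\to\infty$ and $\omega=\sigma^{4/3}e^\ell/\ell^{1/3}$. So $\omega\to\infty$ and $\varphi(\omega)\sim\ell$.

In each case, using $\ell/\delta$ as the normalization in (3) makes $T=t$. Apply Theorems 2 and 3 at $\theta=1$, with $(p,c)=(2,1)$ in the lazy phase and $(p,c)=(1,\sqrt{2/\pi})$ in the rich phase. The function $R$ is continuous by Theorem 3. This proves Corollary 4.

Corollary 5 follows by computing $A_pB_p$, using $\Gamma(\frac14)\Gamma(\frac34)=\pi\sqrt2$. ∎

### D.3 The Ridge Benchmark

Let $\kappa=0$ and use the units of Appendix C. For every vector $z$ and every $\zeta>0$,
$$\|y-Sz\|^2+\zeta\|z\|^2\ge\zeta\,y^\top(K+\zeta)^{-1}y\to\sqrt\zeta .$$
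Suppose that $\|y-Sz\|\to R_0>0$ and $\|z\|\to W_0>0$. Choosing $\zeta=R_0^2/W_0^2$ gives $R_0^2W_0^2\ge1/4$.

For the ridge estimator $z=S^\top(K+\zeta)^{-1}y$, (C.1) gives $R_0^2=\sqrt\zeta/2$ and $W_0^2=1/(2\sqrt\zeta)$. So the bound is attained. ∎
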